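# An Exact Semidefinite Description of the Convex Quadratic Functions on the Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that, for every $n\ge2$, the geodesically convex quadratic functions on the hyperboloid model of $\mathbb H^n$, linear terms included, form a spectrahedral shadow. The description uses sums of squares in half-space coordinates. Their degree depends only on $n$, but no estimate of it is obtained. It is also proved that no semidefinite description of this cone is equivariant under the Lorentz group, and that for $n\ge5$ the convex polynomials of degree at most three have no semidefinite description.

## 1 Introduction

Geodesic convexity provides global guarantees for optimization on manifolds, and rules for certifying it are being built into software [4]. The most basic case is that of quadratic functions. In the Euclidean space their convexity is a linear matrix inequality, so it can be both tested and imposed on an unknown function. The spherical case is studied in [3].

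For the hyperbolic space, Ferreira, Németh and Zhu [7] proved that $p^\top Ap$ is convex exactly when $A+\mu J$ is positive semidefinite for some $\mu$, where $J$ is the Lorentzian matrix. In [8] they showed that a linear term changes the problem. They obtained necessary matrix inequalities and sufficient ones, while their exact criteria quantify over all pairs of vectors. A single function can be tested in polynomial time by general algorithms for systems of few quadrics [10]. This does not decide whether linear matrix inequalities can describe the whole class, since many natural convex cones have no such description [2, 15]. To our knowledge, the question has remained open.

The aim of this paper is to answer it. An exact semidefinite description exists for every $n\ge2$ (Theorem 3.1 and Corollary 3.1), although we do not bound its size. Unlike the criterion of [7], it has to break the symmetry of the space (Theorem 3.2). For $n\ge5$, two is the largest degree for which a description exists (Theorem 3.3).

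Our certificates are a hyperbolic counterpart of sos-convexity [1]. The strategy of obtaining uniform degree bounds from sums of squares over a non-Archimedean field is due to Scheiderer [14], and the assembly of local semidefinite descriptions goes back to Helton and Nie [11]. The main new tool is a one-parameter family of minorants of the Hessian. For each direction in the half-space model, one of them is nonnegative on all tangent vectors with that direction.

Section 1.1 fixes the notation, and Sect. 2 collects the required geometry. Section 3 contains the results, and Sect. 4 lists remaining questions.

### 1.1 Notation and Basic Results

The Euclidean product and norm are $z\cdot w$ and $|z|$. Symmetric matrices are identified with forms, with $M(z,w)=z^\top Mw$ and $M[z]=M(z,z)$. We write $M\ge0$ for positive semidefiniteness. A *spectrahedral shadow* is a linear image of an affine section of a positive semidefinite cone. This class is closed under affine images and preimages, finite intersections, and closures [9].

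**Lemma 1.1** ([5]) *A real symmetric matrix polynomial $K(t)$ which is positive semidefinite on $[-\rho,\rho]$ equals $N_1^\top N_1+(\rho^2-t^2)N_2^\top N_2$, where the degrees and sizes of the matrix polynomials $N_i$ are bounded in terms of those of $K$.*

**Lemma 1.2** ([13, Theorem 2.5]) *For $n\ge5$, the cubic forms on $\mathbb R^n$ of absolute value at most $1$ on the unit sphere do not form a spectrahedral shadow.*

## 2 Basic Facts About the Hyperbolic Space

Let $J=\operatorname{diag}(1,\dots,1,-1)$, $\langle z,w\rangle=J(z,w)$ and $\mathbb H^n=\{p:J[p]=-1,\ p_{n+1}>0\}$. The symbol $\perp$ refers to the Lorentzian product. Let $\mathcal U$ be the set of pairs $(p,v)$ with $p\in\mathbb H^n$, $v\perp p$ and $J[v]=1$. We write quadratic functions as $f(p)=A[p]+4\,b\cdot p+f_0$. By [8, Corollary 3.1], $f$ is *hyperbolically convex*, that is, convex along geodesics, exactly when
$$F(p,v):=A[p]+A[v]+2\,b\cdot p\tag1$$
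is nonnegative on $\mathcal U$. Denote the cone of these functions by $\mathcal C_n$.

Fix future null vectors $u,u_0$ in the plane of the last two coordinates, with $\langle u,u_0\rangle=-1$. For $x\in\mathbb R^n$ put $x'=(x_1,\dots,x_{n-1},0,0)$ and $h=x_n$. The half-space model parametrizes $\mathcal U$ by points $x$ with $h>0$ and *directions* $\omega\in\mathbb S^{n-1}$:
$$p=\frac{u_0+x'+\frac12|x|^2u}{h},\qquad v=\omega'+(x\cdot\omega)u-\omega_np.\tag2$$
Then $h^2F$ is a polynomial in $(x,\omega)$. Dilations and horizontal translations of $x$ are isometries which preserve $\omega$.

Let $(\tilde p,\tilde v)$ correspond to $(\tilde x,\omega)$. Put $\delta=x-\tilde x$, $\Delta p=p-\tilde p$, $\Delta v=v-\tilde v$ and $H[\Delta]=H[\Delta p]+H[\Delta v]$. Then
$$h\tilde h\,J[\Delta p]=|\delta|^2,\qquad h\tilde h\,\langle u,\Delta p\rangle=\delta_n,\qquad \Delta v=(\delta\cdot\omega)u-\omega_n\Delta p.\tag3$$
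Since $\big|\omega_n|\delta|^2-2\delta_n\,\delta\cdot\omega\big|\le|\delta|^2$, for every real $\sigma$ we get
$$h\tilde h\,J[\Delta v-\sigma\Delta p]\le(1+|\sigma|)^2|\delta|^2.\tag4$$

Finally, give $\mathbb R^{n+2}$ the Lorentzian form $\hat J=\operatorname{diag}(J,2)$. The vectors $\hat p=(p,1)$ and $\hat v=(v,0)$ are spacelike and orthonormal. For non-null $z$ set
$$\Theta_z=\frac{\hat J(z,\hat p)^2+\hat J(z,\hat v)^2}{|\hat J[z]|}.$$

**Lemma 2.1** *Let $\Pi\subset\mathbb R^{n+2}$ be a plane with an orthogonal basis $z_0,z_1$, where $z_0$ is timelike. Let $\pi$ be the orthogonal projection onto $\Pi^\perp$. On $\mathcal U$, the function*
$$\Gamma_\Pi:=1-\Theta_{z_1}+\Theta_{z_0}=\hat J[\pi\hat p]+\hat J[\pi\hat v]-1$$
*is a positive semidefinite form in the $2\times2$ minors of $(\hat p,\hat v)$.*

*Proof* Let $G_1,G_2$ be the Gram matrices of the projections of $\hat p,\hat v$ onto $\Pi$ and $\Pi^\perp$. From $G_1+G_2=\mathrm I$ we get $\Gamma_\Pi=1-\operatorname{tr}G_1=\det G_2-\det G_1$. Since $\Pi^\perp$ is Euclidean, $\det G_2$ is a sum of squares of minors. Since $\Pi$ is Lorentzian, $-\det G_1$ is the square of a minor. ∎

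## 3 The Cone of Hyperbolically Convex Quadratic Functions

**Definition 3.1** A *certificate of level $r$* for $f$ at $\omega^\circ\in\mathbb S^{n-1}$ is an identity on $\mathbb R^n\times\mathbb S^{n-1}$ of the form
$$h^2F=s_0+hs_1+gs_2+hgs_3,\qquad g=r^{-2}-|\omega-\omega^\circ|^2,\tag5$$
where each $s_i$ is a sum of squares of polynomials in $(x,\omega)$ of degree at most $r$.

**Theorem 3.1** *For every $n\ge2$ there is an integer $r$ such that every $f\in\mathcal C_n$ has a certificate of level $r$ at every $\omega^\circ$.*

**Corollary 3.1** *For every $n\ge2$, the cone $\mathcal C_n$ is a spectrahedral shadow.*

*Proof* Cover the sphere by finitely many caps of radius $1/r$. Then $f\in\mathcal C_n$ exactly when (5) holds at each center. These are linear equations in $A$, $b$ and positive semidefinite Gram matrices. ∎

The proof of Theorem 3.1 occupies Sects. 3.1–3.4.

### 3.1 A First Reduction

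Adding a multiple of $J$ to $A$ does not change $F$ on $\mathcal U$. Call $f$ *generic* if, after such an addition and in a suitable Lorentz frame,
$$A=\operatorname{diag}(a_1,\dots,a_n,0),\qquad 0<a_1<\dots<a_n,$$
and no $b_i$ vanishes. We call this the *diagonal frame*. It is unrelated to the chart (2).

If $f\in\mathcal C_n$, then $A+\mu J\ge0$ for some $\mu$ [8, Proposition 3.2]. Hence $f+\varepsilon|p|^2$ is interior to $\mathcal C_n$, and its matrix can be diagonalized together with $J$. Thus generic functions are dense in $\mathcal C_n$. For fixed $r$ and $\omega^\circ$, the right-hand sides of (5) form a closed cone, because their terms are nonnegative on a common open set and cannot cancel. It therefore suffices to treat generic functions.

The next lemma uses trace minimization for definite pencils, in the spirit of [12].

**Lemma 3.1** *If $f\in\mathcal C_n$ is generic and $b_{n+1}<0$ in the diagonal frame, then $h^2F$ is a sum of squares of polynomials of degree at most $4$.*

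*Proof* Put
$$\psi(\alpha)=2\alpha+\frac{b_{n+1}^2}{\alpha}+\sum_{i\le n}\frac{b_i^2}{a_i-\alpha},\qquad \hat A=\begin{pmatrix}A&b\\b^\top&k\end{pmatrix},$$
where $k>\min_{(0,a_1)}\psi$. The equation $\psi=k$ has $n+2$ simple roots
$$\alpha_0<\alpha_1<a_1<\alpha_2<\dots<a_n<\alpha_{n+1}.$$
The vectors $z_i=(-(A-\alpha_iJ)^{-1}b,\,1)$ satisfy $\hat Az_i=\alpha_i\hat Jz_i$ and $\hat J[z_i]=\psi'(\alpha_i)$. They form an orthogonal basis in which $z_0$ is timelike. Expanding $F+k=\hat A[\hat p]+\hat A[\hat v]$ in this basis gives
$$F=(\alpha_1+\alpha_2-k)+(\alpha_1-\alpha_0)\Theta_{z_0}+(\alpha_2-\alpha_1)\Gamma_{\operatorname{span}(z_0,z_1)}+\sum_{i\ge3}(\alpha_i-\alpha_2)\Theta_{z_i}.$$

As $k$ runs through its range, $1/\psi'(\alpha_1)+1/\psi'(\alpha_2)$ passes from $\infty$ to $0$. Choose $k$ so that it equals $1$. The last coordinate then has norm one as a functional on $\operatorname{span}(z_1,z_2)$. So this plane has an orthonormal basis $(p,1),(v,0)$, and $F(p,v)=\alpha_1+\alpha_2-k$. If $p_{n+1}<0$, reversing the signs of $p_{n+1}$ and $v_{n+1}$ gives a point of $\mathcal U$ and decreases $F$. In either case $\alpha_1+\alpha_2-k\ge0$, and Lemma 2.1 finishes the proof. ∎

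From now on assume that, in the diagonal frame, all $a_i>0$ and $b_{n+1}>0$. Let $e$ be a future vector spanning $\ker A$, and put $m=-J[e]>0$. For $a>0$ define
$$y=-(A+aJ)^{-1}b,\qquad Y=-J[y],\qquad y_0=-\langle e,y\rangle>0,\qquad \beta=-b\cdot y-a.$$
A dot over a letter denotes $d/da$. The diagonal frame shows that $ay_0$ is constant, that $a^2Y$ is nonincreasing, that $\dot\beta=Y-1$, and that $\dot y$ is timelike when $y$ is. There is a unique $a_*$ with $Y=1$, and $\beta$ attains its maximum $\beta_*$ there. Put $y_*=y(a_*)\in\mathbb H^n$. For all $p,v\in\mathbb R^{n+1}$,
$$F+a(J[p]+1)=(A+aJ)[p-y]+A[v]-\beta.\tag6$$
If $\beta_*\le0$, then (6) at $a=a_*$ and (3) give a certificate of level $4$. We therefore assume $\beta_*>0$.

### 3.2 A Family of Minorants

The set $I=\{a>0:\ 0<Y<2,\ \beta>0\}$ is a bounded open interval containing $a_*$. On $I$ define
$$c=\frac{a+\beta}{2-Y},\quad \kappa=Y+\frac\beta c=2-\frac ac,\quad \tau=\frac{\beta}{cy_0},\quad \nu=1+\frac{\tau m}{y_0},\quad L=y+\tau e,$$
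and the forms
$$S=A-\beta J+c\langle y,\cdot\rangle^2,\qquad \mathcal E=(1-Y)J-\langle y,\cdot\rangle^2.$$
Then $S(e,\cdot)=-cy_0\langle L,\cdot\rangle$, $S[e]=cy_0^2\nu$ and $\langle L,y\rangle=-\kappa$.

The vector $L$ is timelike. If $z\perp L$, then expanding $J[z+\langle y,z\rangle e/y_0]\ge0$, which holds because this vector is orthogonal to $y$, gives $\langle y,z\rangle^2\le\beta J[z]/(2c)$. Hence
$$\mathcal E\text{ is positive definite on }L^\perp\quad\text{if}\quad\frac{\beta(2-Y)}{2(a+\beta)}<1-Y.\tag7$$
This condition holds near the right end of $I$, where $Y\to0$ or $\beta\to0$. Differentiating $S$ and using $(A+aJ)\dot y=-Jy$, we also get
$$\dot S[z]=\mathcal E[z]-\frac{2\langle y,z\rangle}{2-Y}\,S(\dot y,z).\tag8$$

**Proposition 3.1** *If $f$ is hyperbolically convex, then $S\ge0$ on $I$. This also holds for $n=1$.*

*Proof* Suppose that this fails somewhere in $[a_-,a_+]\subset I$, where $a_-<a_*$ and the condition in (7) holds at $a_+$. For $\mu\ge0$, define $S_\mu$ by replacing $\beta$ with $\beta-\mu$ everywhere, including in $c$. Both (7) and (8) persist while $\beta-\mu>0$. Moreover, $S_\mu\ge0$ when $0<\beta-\mu\le\min a_i$.

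Take the largest $\mu$ for which, at some $a\in[a_-,a_+]$ with $\beta-\mu\ge\min a_i$, the form $S_\mu$ is not positive definite. Then $\mu>0$. By maximality, $S_\mu\ge0$ near this $a$ in $[a_-,a_+]$, and $S_\mu(a)$ has a kernel vector $z$. This vector lies in $L^\perp$, so we may assume $J[z]=1$.

By (8), $\dot S_\mu[z]=\mathcal E[z]$. This number would be negative at $a_-$ and positive at $a_+$, and both are impossible. Thus $a$ is interior and $\mathcal E[z]=0$. It follows that $(p,z)\in\mathcal U$ for $p=y-\langle y,z\rangle z$. Now (6) and $S_\mu[z]=0$ give $F(p,z)=-\mu<0$, a contradiction. ∎

Define
$$M=\beta J-c\langle y,\cdot\rangle^2+\frac c\nu\langle L,\cdot\rangle^2,\qquad Q=A-M=S-\frac{S(e,\cdot)^2}{S[e]}.$$
Then $Me=Qe=0$, and $S\ge0$ implies $Q\ge0$. By (6), on $\mathcal U$,
$$F=\Phi+Q[p-y]+Q[v],\qquad\Phi:=(M+aJ)[p-y]+M[v]-\beta.\tag9$$
The functions $\Phi$ are our minorants. They can also be written as
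$$\Phi=\beta\,\Gamma(y,\kappa)+aJ[p-y],\qquad\Gamma(y,\kappa):=\Omega[p-y]+\Omega[v]-1,\tag{10}$$
where $M=\beta\,\Omega$ and
$$\Omega=\Omega(y,\kappa):=J+\frac{(\kappa-Y)\langle e,\cdot\rangle^2+2y_0\langle e,\cdot\rangle\langle y,\cdot\rangle-m\langle y,\cdot\rangle^2}{(\kappa-Y)m+y_0^2}.$$
As functions of independent arguments $y$ and $\kappa$, both $\Omega$ and $\Gamma$ depend on $y$ only modulo $e$. Taking $y\perp e$ shows that $\Gamma(y,2)=\Gamma_\Pi$ for $\Pi=\operatorname{span}((e,0),(y,1))$.

We next attach a point to each $a\in I$ and each direction $\omega$. In the coordinates of (2), put $h_y=-1/\langle u,y\rangle$ and $x_y=h_y(y_1,\dots,y_{n-1},1)$, so that $p(x_y)=y+\frac12h_y(1-Y)u$. Set
$$V=\omega'+(x_y\cdot\omega-\theta h_y)u-\omega_ny,\qquad \tilde x=x_y-\theta h_y\omega,\qquad E=1-Y-\theta^2,$$
where $\theta$ is determined by $V\perp L$. Both $\theta$ and $V$ are linear in $\omega$, and $\omega\mapsto V$ is an isomorphism onto $L^\perp$. We have $\tilde h=h_y(1-\theta\omega_n)$ and
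$$\tilde p+\theta\tilde v=y+\tfrac12h_yEu,\qquad V=(1-\theta\omega_n)\tilde v+\tfrac12\omega_nh_yEu.\tag{11}$$
Put $U=(\langle y,p\rangle+1,\ \langle y,v\rangle-\theta)$ and $W=(\langle L,p-y\rangle,\ \langle L,v\rangle)$. Expanding (9) on $\mathcal U$ gives
$$\Phi=\frac c\nu|W|^2+(a+\beta)(1-\Theta_{(y,1)})=c\Big(\frac{|W|^2}{\nu}-|U|^2+J[p+\theta v-y]\Big).\tag{12}$$
By (11), the values at $x=\tilde x$ are
$$\tilde U=\frac{E\,(1,-\omega_n)}{2(1-\theta\omega_n)},\qquad\tilde W=h_y\langle L,u\rangle\,\tilde U.\tag{13}$$

Now fix $\omega=\omega^\circ$. The identities $\langle y,V\rangle=\theta-\omega_n(1-Y)$ and $J[V]=1-2\theta\omega_n+\omega_n^2(1-Y)$ give $\mathcal E[V]=E$. So $E\le0$ at $a_*$, while $E>0$ near the right end of $I$ by (7). Choose a zero $a^\circ\ge a_*$ of $E$. We call $(a^\circ,\omega^\circ)$ the *base point* and mark values there by $\circ$. In particular, $p^\circ,v^\circ$ are the values of $\tilde p,\tilde v$.

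Rescale $f$ so that $a^\circ=1$. Apply a dilation and a horizontal translation so that $\tilde x^\circ=(0,\dots,0,1)$. These operations preserve the levels of certificates. Finally, rescale $e$ so that $e=p^\circ-\sigma v^\circ+e_\perp$ with $e_\perp\perp p^\circ,v^\circ$. Then $m=1-\sigma^2-J[e_\perp]$.

Put $\lambda=\tau^\circ$. The relations $y^\circ=p^\circ+\theta^\circ v^\circ$ and $v^\circ\perp L^\circ$ give $0<\lambda<1$ and
$$\theta^\circ=\lambda\sigma,\quad y_0^\circ=1+\lambda\sigma^2,\quad\kappa^\circ=1+\lambda,\quad c^\circ=\frac1{1-\lambda},\quad\beta^\circ=c^\circ\lambda y_0^\circ.\tag{14}$$
Define $\Omega_s=(1+s\sigma^2)\,\Omega(p^\circ+s\sigma v^\circ,1+s)$, so that $M^\circ=c^\circ\lambda\,\Omega_\lambda$.

**Lemma 3.2** *Let $\eta\in[\frac12,c^\circ]$ and $\gamma=\lambda(c^\circ-\eta)(1+\sigma^2)$. At the base point, for all $x$ with $h>0$,*
$$\Phi-\gamma\,\Gamma(p^\circ+\sigma v^\circ,2)=H[\Delta]+K[\delta]/h,$$
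*where $H=M^\circ-\lambda(c^\circ-\eta)\Omega_1$ and*
$$H\ge\lambda(\eta-\tfrac12)\Omega_1,\qquad K\ge\big(1-\lambda+\tfrac\lambda2(1-|\sigma|)^2-4\lambda(\eta-\tfrac12)\big)\mathrm I.$$
*Moreover, $\Omega_\lambda\ge J$ and $\Omega_1\ge J$ on $(p^\circ)^\perp$.*

*Proof* At the base point, (10) and (12)–(14) give
$$\lambda y_0\,\Gamma(y,\kappa)+(1-\lambda)J[p-y]=\frac\Phi c=\lambda\Omega_\lambda[\Delta]+(1-\lambda)y_0J[\Delta p]-\lambda J[\Delta v-\sigma\Delta p].$$
The equality of the outer terms is an algebraic identity in $\lambda$. At $\lambda=1$ it reads
$$(1+\sigma^2)\,\Gamma(p^\circ+\sigma v^\circ,2)=\Omega_1[\Delta]-J[\Delta v-\sigma\Delta p].$$
Subtraction gives the decomposition, with $K[\delta]/h=y_0J[\Delta p]-\lambda\eta J[\Delta v-\sigma\Delta p]$. The bound on $K$ follows from (3) and (4).

The form $\Omega_s$ annihilates $e$. On $(p^\circ)^\perp$, its eigenvalues along $v^\circ$, along $e_\perp$ and on the remaining directions are
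$$1,\qquad\frac{(1+s)(1+s\sigma^2)}{1+s\sigma^2+sm},\qquad1+s\sigma^2.$$
They are at least $1$. Comparing them for $s=\lambda$ and $s=1$ gives $\Omega_\lambda\ge\frac{1+\lambda}2\Omega_1$, which is the bound on $H$. ∎

**Corollary 3.2** *If $S\ge0$ on $I$, then $f$ is hyperbolically convex.*

*Proof* Use (9) and Lemma 3.2 with $\eta=\frac12$, for each direction $\omega^\circ$. ∎

For convex $f$ we need one more inequality. Since $A[y]=a+\beta+aY$, we have $Q[y]=c(2+Y-\kappa^2/\nu)\ge0$. At the base point this gives $4\lambda\le(1+\lambda)^2\le3(1+m)$. Hence
$$Y^\circ\ge\max(1-\lambda,m)\ge\tfrac17.\tag{15}$$

### 3.3 Uniform Estimates

Lemma 3.2 treats one direction. We must pass to a neighborhood of it, with degrees independent of $f$.

Suppose that Theorem 3.1 fails. For each large $j$, choose a generic $f_j\in\mathcal C_n$ with no certificate of level $j$ at some $\omega_j$. By Sect. 3.1, these functions satisfy the assumptions of Sect. 3.2, and we normalize them as there. Their data define data $f,\omega^\circ,e,\lambda,\dots$ over a nonprincipal ultrapower $R$ of $\mathbb R$. All the preceding statements hold for these by Łoś's theorem.

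Let $B\subset R$ be the ring of finite elements. It is a henselian valuation ring with residue field $\mathbb R$, and a bar denotes reduction. From now on $C$ and $\varepsilon$ denote positive *real* constants, which may change from line to line.

Put $a=1+\lambda t$ and $a_*=1+\lambda t_*$. We use the following rings:

- $\mathcal A=B[t,\omega]/(|\omega|^2-1)$.
- $(\mathcal O,\mathfrak m)$ is the localization of $\mathcal A$ at the kernel of $D\mapsto\bar D(0,\bar\omega^\circ)$. An element with positive residue is called a *positive unit*.
- $\mathcal O'\subset\mathcal O$ consists of the fractions with denominator in $B[t]$, and $\mathcal O_t$ consists of those with numerator and denominator in $B[t]$.

Let $T$ be the preordering of $R[t,\omega,x,1/h]/(|\omega|^2-1)$ generated by $h$ and the positive units lying in $\mathcal A$. Thus $T$ is the smallest set which contains these elements and all squares and is closed under sums and products. Write $X\succeq0$ if $DX\in T$ for a positive unit $D\in\mathcal A$. Write $X\succeq'0$ if $D$ can be taken in $B[t]$. Three rules will be used repeatedly.

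1. If a symmetric matrix $K$ over $\mathcal O$ has positive definite residue, then $K[z]\succeq0$. Over $\mathcal O'$, we get $K[z]\succeq'0$. Indeed, entries $k\in\mathfrak m$ are absorbed by the terms $(\varepsilon\pm k)(z_i\pm z_j)^2$.
2. If $K(t)$ has entries in $R\cdot\mathcal O_t$ and $K(t)\ge0$ for $|t|\le\varepsilon$, then $K[z]\succeq'0$, by Lemma 1.1.
3. If $\pm X_1\preceq Y_1$ and $\pm X_2\preceq Y_2$, then $\pm X_1X_2\preceq Y_1Y_2$. The same holds for $\preceq'$.

Let $P$ be the Euclidean orthogonal projection with kernel spanned by $e$. Memberships of vectors and matrices are meant entrywise.

**Lemma 3.3**

(i) *We have $\varepsilon\lambda\sigma^2\le-t_*\le C\lambda\sigma^2$. For some real $\rho>0$, on $[t_*-\rho,\rho]$ we have $a\in I$, the vectors $y,\dot y$ are finite, and $Y$, $2-Y$ and $-\dot Y$ exceed $\varepsilon$.*

(ii) *We have $y-y^\circ\in\lambda\mathcal O_t$. The elements $Y,y_0,h_y,\nu,c/c^\circ,\tau/\lambda$ are positive units of $\mathcal O_t$, and $1-Y,\ \kappa-1,\ \theta,\ E\in\lambda\mathcal O'$.*

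(iii) *We have $\kappa-\kappa^\circ,\ P(y-y^\circ)\in(\lambda/c^\circ)\mathcal O_t$ and $\beta-\beta^\circ,\ M-M^\circ\in\lambda^2\mathcal O_t$.*

*Proof* Let $\frac14\le a\le2$. On $(p^\circ)^\perp$ we have $A+aJ\ge J/4$. Since $1\le A[y^\circ]\le4c^\circ$, the vector $z=e+ay_0^\circ y^\circ/A[y^\circ]$ is finite, and (15) gives
$$(A+aJ)[z]\le-am-a^2(1-\lambda)/4\le-\varepsilon.$$
By the minimax principle, $(A+aJ)^{-1}$ is finite. Writing it as $(\mathrm I+\lambda t(A+J)^{-1}J)^{-1}(A+J)^{-1}$ shows that its entries lie in $\mathcal O_t$. Moreover,
$$y-y^\circ=-\lambda t(A+aJ)^{-1}Jy^\circ,\qquad\beta-\beta^\circ=-\lambda t\,(1+\langle y,y^\circ\rangle).$$

Item (i) now follows from (15), $a_*^2\ge Y^\circ=1-\lambda^2\sigma^2$, $\dot Y\le-2Y/a$, and $\beta\ge\beta^\circ\ge\lambda$ on $[t_*,0]$. Item (ii) follows from the displayed formulas, (14), and $\theta=\omega_n(1-Y)-\tau\langle e,V\rangle$. The statements on $\beta$ and on $\kappa=2-a/c$ follow in the same way.

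The statement on $P(y-y^\circ)$ needs proof only if $c^\circ$ is infinite. In that case use $A(y-y^\circ)=-J(ay-y^\circ)$ and $A\ge M^\circ\ge\varepsilon c^\circ P$. Finally, $M=\beta\,\Omega(y^\circ+P(y-y^\circ),\kappa)$ and $\beta^\circ\le2c^\circ\lambda$, which gives the statement on $M$. ∎

Note that $E/\lambda\in\mathfrak m$ and that $\tilde h$ is a positive unit. From $\tilde h^2/h=2\tilde h-h+\delta_n^2/h$ we get
$$1/h\preceq C(1+|\delta|^2/h).\tag{16}$$
Put
$$q=(|\delta|^2+E^2)/h,\qquad\Sigma_0=q+E^2+\lambda P[\Delta].$$

**Proposition 3.2** *We have $\Phi+CE^2\succeq\varepsilon\Sigma_0$.*

*Proof* By (11)–(13), $\Phi/c$ belongs to the ideal $(E,\delta)^2$ of $\mathcal O[x,1/h]$.

If $\lambda$ is infinitesimal, take $\eta=c^\circ$ and $\Psi=\Phi$. Otherwise take $\eta=\frac12+\frac1{2000}$, let $\gamma$ be as in Lemma 3.2, and put
$$\tilde\sigma=\frac{\theta}{\kappa-1},\qquad y^\sharp=y+\frac ac\,\tilde\sigma\tilde v,\qquad\Psi=\Phi-\gamma\,\Gamma(y^\sharp,2).$$
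The Gram determinant of $(e,0),(y^\sharp,1)$ is a negative unit. So the proof of Lemma 2.1 works over the local ring $\mathcal O$ and gives $\Gamma(y^\sharp,2)\succeq0$.

Modulo $E$, formulas (11) and (13) give $y^\sharp\equiv\tilde p+\tilde\sigma\tilde v$ and $\langle e,\tilde v-\tilde\sigma\tilde p\rangle\equiv0$. Hence, modulo $(E,\delta)$, the vector $\hat p+\tilde\sigma\hat v$ lies in $\Pi$ and $\hat v-\tilde\sigma\hat p$ lies in $\Pi^\perp$. Both Gram determinants in Lemma 2.1 therefore lie in $(E,\delta)^2$.

In both cases, then, $\Phi\succeq\Psi$ and $\Psi\in c^\circ(E,\delta)^2$. The coefficients of $\Psi$ lie in $\mathcal O$. For infinite $c^\circ$ this follows from (10), because $\beta-\gamma\in\mathcal O$, while $y^\sharp-y$ and $2-\kappa$ lie in $\mathcal O/c^\circ$.

On $\mathcal U$, the function $\Psi$ is $H[p]+H[v]$ plus an affine function of $p$, where $H\in\lambda\mathcal O$ and $He=0$. By (2),
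$$\Psi=\tilde\Psi+H[\Delta]+(\zeta\cdot\delta+K[\delta])/h$$
with $\tilde\Psi,\zeta,K$ over $\mathcal O$. We claim that $\tilde\Psi\in E^2\mathcal O$ and $\zeta\in E\mathcal O$. This is immediate if $c^\circ$ is finite. Otherwise $\bar E\ne0$, because $\theta$ is linear in $\omega$ and $\bar Y$ is not constant in $t$. The reduction of $\mathcal O$ is a domain, and every nonzero element of $\mathcal O$ is a scalar times an element with nonzero reduction. Hence $c^\circ E^k\mathcal O\cap\mathcal O=E^k\mathcal O$, which proves the claim.

At the base point, $H$ and $K$ are the matrices of Lemma 3.2. By (15), $1-\lambda+\frac\lambda2(1-|\sigma|)^2\ge\frac1{392}$. Thus $H^\circ\ge\varepsilon\lambda P$ and $K^\circ\ge\varepsilon\mathrm I$. Rule 1 gives
$$\Psi\succeq\varepsilon\big(\lambda P[\Delta]+|\delta|^2/h\big)-CE^2(1+1/h).$$
Now use (16) and $E\in\mathfrak m$. ∎

Proposition 3.2 allows denominators depending on $\omega$. To remove them, we need a lower bound without such denominators.

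**Proposition 3.3** *There is $\Sigma\in T$ with $\Phi+\Sigma\succeq'0$ and $\Sigma\preceq C\Sigma_0$.*

*Proof* It suffices to find such a $\Sigma\succeq'0$, since we may multiply it by a large positive unit of $B[t]$.

Put $\ell=e-my/(2y_0)$ and $w=-\langle\ell,p\rangle$. The vector $\ell$ is future timelike, and $-\langle\ell,y\rangle\ge y_0/2$. Hence $hw=\Lambda[(x,1)]$ for a positive semidefinite form $\Lambda$ over $\mathcal O_t$, and $w\succeq'0$.

Call $X$ *dominated* if $\pm X\preceq C\Sigma_0$. By (3), $J[\Delta p]$ and $J[\Delta v]$ are dominated. Therefore so are $\lambda H[\Delta p]$ and $\lambda H[\Delta v]$, for every form $H$ over $\mathcal O$ with $He\in\mathcal O\,Je$. This applies to
$$\langle e,\cdot\rangle^2,\qquad\langle y,\cdot\rangle\langle\ell,\cdot\rangle,\qquad\langle z,\cdot\rangle^2\quad(z\perp e).$$
Since $2\ell-e\perp e$, both $\lambda\langle\ell,\Delta p\rangle^2$ and $\lambda\langle\ell,\Delta v\rangle^2$ are dominated. Writing $\tilde p$ as a multiple of $y$ plus a vector orthogonal to $e$, we see that
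$$\lambda\langle\tilde p,\Delta p\rangle\langle\ell,\Delta p\rangle=\lambda|\delta|^2\,\frac{w+\langle\ell,\tilde p\rangle}{2h\tilde h}$$
is dominated. Together with (16) and $w\preceq C+\langle\ell,\Delta p\rangle^2$, this shows that $\lambda qw$ is dominated.

*Case 1: $c^\circ$ is infinite.* Then $\lambda$ and $m$ are units by (15). Thus $y=2y_0(e-\ell)/m$ and (13) show that $U_1^2$ is dominated.

The vectors $\hat y=(y,1)$ and $\hat L=(L,\kappa/2)$ are orthogonal, and $-\frac c\nu\hat J[\hat L]=\beta+a\kappa/(2\nu)$. By (12), Lemma 2.1 and Rule 2,
$$\Phi\succeq'a(1-\Theta_{\hat y}).$$
Furthermore,
$$(2-Y)(1-\Theta_{\hat y})+2U_1^2=\langle y,p\rangle^2-\langle y,v\rangle^2-Y.$$
The right-hand side is $Y$ times the Gram determinant of the projections of $p,v$ onto $y^\perp$, so it is $\succeq'0$. Take $\Sigma=CU_1^2$.

*Case 2: $c^\circ$ is finite.* Define $Z$ by
$$W=\tfrac{1+\nu}2\,U+\tau Z-E\,(1,-\omega_n).$$
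Since $L=\frac{1+\nu}2y+\tau\ell$, Lemma 3.3(ii) shows that $Z-(\langle\ell,p\rangle,\langle\ell,v\rangle)\in\mathcal O'$. By (13), the value of $\tau Z$ at $\tilde x$ lies in $\lambda E\mathcal O$. Hence $\lambda|Z|^2$ is dominated.

We also have $\pm Z_i\preceq'C(1+w)$. Indeed, $-\langle\ell,v\rangle=2\Lambda((x,1),(\omega,0))-\omega_nw$, and
$$\pm2\Lambda((x,1),(\omega,0))\preceq'w-\tfrac12h\langle\ell,u\rangle\preceq'2w.$$
The last step holds because $hw+\frac12h^2\langle\ell,u\rangle=\Lambda[(x_1,\dots,x_{n-1},0,1)]$.

Consider the affine function
$$\phi(x)=\frac{\Lambda\big((x,1),(x_y+\theta h_y\omega,1)\big)}{-h_y\langle\ell,y\rangle}.$$
It satisfies $\phi^2\preceq'Chw$. The formula for $p(x_y)$ gives $\phi(\tilde x)\in1+E\mathcal O'$, so $1-\phi$ is a linear form in $(\delta,E)$ over $\mathcal O'$. By (2) and (13), each $hU_i$ is a linear plus a quadratic form in $(\delta,E)$ over $\mathcal O'$. Hence $hU_i=\phi\,l_i+k_i$, with $l_i$ linear and $k_i$ quadratic. Rule 3 gives
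$$\pm U\cdot Z\preceq'C\big(|Z|^2+q+qw\big).$$

Finally, (3) and (11) show that $hEU_i$ and $hJ[p+\theta v-y]$ are quadratic forms in $(\delta,E)$ over $\mathcal O'$. Substituting for $W$ in (12) and dropping squares, we obtain
$$\frac\Phi c\succeq'\frac{1+\nu}{\nu}\,U\cdot\big(\tau Z-E(1,-\omega_n)\big)+J[p+\theta v-y]\succeq'-C\big(q+\lambda|Z|^2+\lambda qw\big).$$
Take $\Sigma=C(q+\lambda|Z|^2+\lambda qw)$. ∎

### 3.4 Elimination of the Parameter

It remains to absorb $E^2$. We shall substitute a polynomial in $\omega$ for $t$ and use the term $Q[v]$ in (9).

Put $\hat Q=Q/\lambda^2$ and $G=\mathrm I-(\mathrm I+\hat Q)^{-1}$. Then $0\le G\le\hat Q$ and $Ge=0$. Since $(\mathrm I+\hat Q^\circ)^{-1}$ is finite and $\hat Q-\hat Q^\circ\in t\mathcal O_t$, the entries of $G$ lie in $\mathcal O_t$.

Clear the denominator of $G$, apply Lemma 1.1 on a small real interval, and stack the two factors into a matrix $N_0$. Its entries are finite on a smaller interval, so they lie in $B[t]$. Also $N_0e=0$. Define $N$ over $\mathcal O_t$ by $N\omega=N_0V$. Then (9), (11) and Propositions 3.2 and 3.3 give
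$$F+\Sigma\succeq'0,\qquad F+CE^2\succeq\varepsilon\big(\Sigma+\lambda^2|N\omega|^2\big).\tag{17}$$

**Lemma 3.4**

(i) *The matrix $\bar N$ has rank $n$ over $\mathbb R(t)$. If $\bar t_*=0$, then $\bar N^\top\bar N\ge\varepsilon t^2\mathrm I$ for small real $t<0$.*

(ii) *If $\bar t_*\neq0$, then $\bar N(0)$ has rank at least $n-1$.*

(iii) *If $\bar N(0)\bar\omega^\circ=0$, then $\partial_t(E/\lambda)$ is a unit of $\mathcal O$.*

*Proof* Near $t=0$, the map $\bar V$ is an isomorphism onto a complement of $\bar e$. So for (i) and (ii) it suffices to bound the eigenvalues of $G$ from below.

(i) Let $t\in[t_*-\rho,t_*]$, $z\perp L$ and $|z|=1$. Then $J[z]\ge\varepsilon$. Transport $z$ from $a$ to $a_*$ by $\dot z=\langle y,z\rangle\dot y/(2-Y)$. For small $\rho$, the quantity $J[z]$ stays above $\varepsilon/2$. By (8), the total derivative of $S[z]$ is $\mathcal E[z]\le(1-Y)J[z]$. As $S(a_*)\ge0$, the initial vector satisfies
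$$Q[z]=S[z]\ge\varepsilon(a_*-a)^2.$$
Thus $G(t)$ has $n$ eigenvalues of size at least $\varepsilon(t_*-t)^2$. Evaluation commutes with reduction at all but finitely many real $t$, and (i) follows.

(ii) By (6) at $a=a_*$ and $p=y_*$, we have $A\ge\beta_*J$ on $y_*^\perp$. Hence, on $y_*^\perp\cap(L^\circ)^\perp$,
$$Q^\circ\ge(\beta_*-\beta^\circ)J\ge\varepsilon\lambda^2t_*^2J.$$

(iii) At the base point, $\partial_t(E/\lambda)=-\dot Y-2\sigma\,\partial_t\theta$. If $\bar t_*=0$, then $\lambda\sigma$ is infinitesimal, and Lemma 3.3 gives the claim.

Otherwise $\lambda$ is a unit. The hypothesis means that $\bar G(0)\bar v^\circ=0$. Put $v_1=(\mathrm I+\hat Q^\circ)^{-1}v^\circ$ and $p_1=y^\circ-\theta^\circ v_1$. Then $(p_1,v_1)$ is infinitely close to $(p^\circ,v^\circ)$, and $Q^\circ[v_1]$ and $Q^\circ[p_1-y^\circ]$ are infinitesimal. By (6) and $Q\ge0$, for small real $t$ the value of $\Phi-\Phi|_{t=0}$ at $(p_1,v_1)$ is bounded above by an infinitesimal. This difference has finite coefficients, by (10) and Lemma 3.3(iii). So the same bound holds at $(p^\circ,v^\circ)$, where $\Phi|_{t=0}$ vanishes.

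Evaluate Proposition 3.2 at $x=\tilde x^\circ$ and $\omega=\omega^\circ$. After reduction, we get $|\tilde x(t)-\tilde x(0)|\le C|E(t)|$. If $\partial_t\bar E$ vanished at $0$, so would the derivative of the reduced $\tilde x$. By (11), $\partial_t\bar y$ would then be a multiple of the spacelike vector $\bar v^\circ$. This is impossible, because $J[\dot y]<0$ and $\langle e,\dot y\rangle=y_0/a$ is a unit. ∎

**Lemma 3.5** *There are a polynomial $\tilde t(\omega)\in\mathfrak m$ with coefficients in $B$, and a monic $\chi\in B[t]$ with $\bar\chi=t^k$, $k\ge1$, such that after the substitution $t=\tilde t$,*
$$\chi\in\mathcal I\quad\text{and}\quad E/\lambda\in\mathfrak m\,\mathcal I,$$
*where $\mathcal I$ is the ideal generated by the entries of $N\omega$.*

*Proof* If $\bar N(0)\bar\omega^\circ\ne0$, take $\tilde t=0$ and $\chi=t$. So assume $\bar N(0)\bar\omega^\circ=0$.

By Lemma 3.4(i), some maximal minor of $N$ has nonzero reduction. Collecting its infinitesimal roots, write it as $\chi$ times a unit. Then $\chi$ annihilates the quotient $\mathcal M$ of $\mathcal O_t^n$ by the rows of $N$. Since $\mathcal O_t/(\chi)=B[t]/(\chi)$, the module $\mathcal M$ is finite over $B$. Also, $\chi=\chi|\omega|^2\in(N\omega)$.

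Let $\mathcal J=(E/\lambda,N\omega)\subset\mathcal O$. We claim that $t\equiv t_1(\omega)$ modulo $\mathcal J$ for some polynomial $t_1$ over $B$.

Suppose first that $\bar t_*=0$. By Lemma 3.4(i), the invariant factors of $\bar N$ over $\mathbb R[t]_{(t)}$ are $1$ or $t$. So the unit vectors span $\bar{\mathcal M}$ over $\mathbb R$. By Nakayama's lemma they span $\mathcal M$ over $B$. Thus $t\omega\equiv K\omega$ for a matrix $K$ over $B$, and $t\equiv\omega^\top K\omega$.

Suppose next that $\bar t_*\ne0$. By Lemma 3.4(ii), $\omega\equiv\omega_iz(t)$ for some $i$ and some $z\in\mathcal O_t^n$ with $z_i=1$. Then $\omega_i^2|z|^2\equiv1$, so $t$ and $\omega$ are integral over $B$ modulo $\mathcal J$. Therefore $\mathcal O/\mathcal J$ is the localization of a finite $B$-algebra at a maximal ideal. It is itself finite, because $B$ is henselian. By Lemma 3.4(iii), the maximal ideal of its Artinian reduction is generated by $\omega-\bar\omega^\circ$. So polynomials in $\omega$ span this reduction, and Nakayama's lemma proves the claim.

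Multiply $E/\lambda$ by a unit to obtain $E_0\in\mathcal A$ with $\partial_tE_0\equiv1$ modulo $\mathfrak m$. Put $E_1=E_0(t_1,\omega)$ and $\tilde t=t_1-E_1$. Taylor's formula gives $E_0(\tilde t,\omega)\in\mathfrak mE_1$. Substituting $\tilde t$ in the relation $t-t_1\in\mathcal J$ gives $E_1\in\mathcal I+\mathfrak mE_1$. Hence $E_1\in\mathcal I$, and the lemma follows. ∎

*Proof of Theorem 3.1* By (17), $d(F+\Sigma)\in T$ for a positive unit $d\in B[t]$. Let $\Sigma_1$ and $\Sigma_2$ be obtained from $\Sigma$ by substituting $t=\tilde t$ and $t=0$. Both substitutions preserve $T$. By (17), Lemma 3.5 and Rule 1,
$$\Sigma_1+\lambda^2\chi(\tilde t)^2\preceq CF,\qquad F+\Sigma_2\in T,\qquad\Sigma_2\preceq C(F+\lambda^2).$$

The resultant of $\chi^2$ and $d$ is a unit, so $1=d_1d+d_2\chi^2$ in $B[t]$. Here $d_1$ is a positive unit. Replacing $(d_1,d_2)$ by $(d_1-C\chi^2,\,d_2+Cd)$ makes $d_2$ one as well. Substitute $t=\tilde t$ and put
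$$\Xi=d_1d\,\Sigma_1+d_2\chi^2\Sigma_2.$$
Then $\Xi\in T$, $F+\Xi\in T$ and $\Xi\preceq CF$.

Choose a positive unit $D\in\mathcal A$ with $D(CF-\Xi)\in T$, and scale it so that its residue is slightly below $1$. Then
$$F=\frac DC\,(CF-\Xi)+(1-D)(F+\Xi)+\Big(\frac DC-1+D\Big)\Xi\ \in\ T.$$
No denominators remain. Setting $t=0$, we may assume that $t$ does not occur in this representation.

Let $\varrho\in R$ be the class of the sequence $(1/j)$, and put $g=\varrho^2-|\omega-\omega^\circ|^2$. The preordering generated by $g$ contains $\varrho\pm(\omega_i-\omega_i^\circ)$. Hence it contains $\varrho^{|\alpha|}\pm(\omega-\omega^\circ)^\alpha$ for every multi-index $\alpha$. Since $\varrho$ is infinitesimal, it contains every positive unit which is a polynomial in $\omega$. Consequently
$$F=s_0+hs_1+gs_2+hgs_3,$$
with sums of squares $s_i$ of polynomials in $x,1/h,\omega$ over $R$.

By Łoś's theorem, infinitely many $f_j$ have such an identity, with degrees independent of $j$. Since $F=O(h^{-2})$ as $h\to0$ and the terms are nonnegative on the cap, each squared function has at most a simple pole along $h=0$. Multiplication by $h^2$ therefore gives a certificate of level $j$ for some large $j$. This contradicts the choice of $f_j$. ∎

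### 3.5 Symmetry and Higher Degrees

The certificates (5) single out a point at infinity. The next example will show that some loss of symmetry is unavoidable.

**Example 3.1** Let $b=(-99,0,\dots,0,5)$ and $A=\operatorname{diag}(64,\beta_*,\dots,\beta_*,0)$, where
$$\beta_*=-\min_s\big(64s^2-198s+10\sqrt{1+s^2}\big)>0.$$
This agrees with the earlier meaning of $\beta_*$, by (6). Along the geodesic $p=(s,0,\dots,0,\sqrt{1+s^2})$,
$$F=64+128s^2-198s+10\sqrt{1+s^2}.$$
This function is convex in $s$ and has a double zero at $s=3/4$. By Proposition 3.1 with $n=1$, the block of $S$ in the first and last coordinates is positive semidefinite. The remaining block is $(\beta_*-\beta)\mathrm I\ge0$. Thus $f\in\mathcal C_n$ by Corollary 3.2.

The function $F$ also vanishes at $p=y_*$ with $v$ the second coordinate vector. This point differs from the one with $s=3/4$, which does not attain the minimum defining $\beta_*$.

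Following [6], call a representation $\mathcal C_n=\pi(\{X\ge0\}\cap\mathcal L)$, with $\pi$ linear and $\mathcal L$ affine, *equivariant* if the following holds. There is a continuous representation $\varphi$ of $SO^+(n,1)$, or of a connected covering group, such that $X\mapsto\varphi(\gamma)X\varphi(\gamma)^\top$ preserves $\mathcal L$ and induces $f\mapsto f\circ\gamma^{-1}$. The passage from such a representation to sums of squares below also follows [6].

**Theorem 3.2** *For $n\ge2$, the cone $\mathcal C_n$ has no equivariant semidefinite representation of any size.*

*Proof* Suppose that one exists. The sum of the ranges of the feasible matrices is invariant, so we may assume strict feasibility. Fix $(p_0,v_0)\in\mathcal U$. By duality, $F_{\pi(X)}(p_0,v_0)=\operatorname{tr}(XZ)+k$ on $\mathcal L$, with $Z\ge0$ and $k\ge0$. Equivariance then makes $\gamma\mapsto F(\gamma p_0,\gamma v_0)$ a sum of squares of matrix coefficients, for every $f\in\mathcal C_n$.

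Apply this to Example 3.1, restricted to the plane $\mathbb H^2$ of the coordinates $1,2,n+1$. Identify its ambient space with the symmetric $2\times2$ matrices, with $J=-\det$. Its unit tangent bundle is parametrized by matrices $\gamma=(\xi,\eta)\in SL_2(\mathbb R)$ through
$$p=\xi\xi^\top+\eta\eta^\top,\qquad v=\xi\xi^\top-\eta\eta^\top.$$
Finite-dimensional representations of the universal cover of $SL_2(\mathbb R)$ are polynomial representations of $SL_2(\mathbb R)$. Thus $F$ is a sum of squares of polynomials on $SL_2(\mathbb R)$. Leading forms cannot cancel on the real cone $\det\gamma=0$, so these polynomials have degree at most two. Since $F$ is even in $\gamma$, we get $F=\sum l_i^2+\sum q_i^2$, with linear forms $l_i$ and quadratic forms $q_i$.

The zeros of $F$ include matrices $\gamma_1,\gamma_2$ over different points of $\mathbb H^2$. They also include the images of these under $(\xi,\eta)\mapsto(\eta,-\xi)$, which reverses $v$. The four matrices span $\mathbb R^{2\times2}$, because $\gamma_1^{-1}\gamma_2\notin SO(2)$. Hence all $l_i$ vanish.

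By homogeneity, $A[p]+A[v]+2\det\gamma\;b\cdot p=\sum q_i^2$ for every $2\times2$ matrix $\gamma$. Replacing $\eta$ by $-\eta$ gives $A[p]+A[v]-2\,b\cdot p\ge0$ on the unit tangent bundle. But this expression equals $-25$ at $p=(-\frac34,0,\frac54)$ and $v=(\frac54,0,-\frac34)$. ∎

**Theorem 3.3** *For $n\ge5$ and $d\ge3$, the hyperbolically convex polynomials of degree at most $d$ on $\mathbb H^n$ do not form a spectrahedral shadow.*

*Proof* For a cubic form $q$ on $\mathbb R^n$, put $f_q=p_{n+1}^3-q(p_1,\dots,p_n)$. For $(p,v)\in\mathcal U$ and $s=v_{n+1}/p_{n+1}$, we have $|s|\le1$ and $|v-sp|\le1$. So the second geodesic derivative of $f_q+kp_{n+1}$ is
$$(3+6s^2)f_q(p)+O(p_{n+1}^2)+kp_{n+1}.$$
The function is therefore convex for large $k$ if $\max_{\mathbb S^{n-1}}|q|<1$, and for no $k$ if this maximum exceeds $1$. If the cone were a spectrahedral shadow, so would be the closure of the set of those $q$ for which some $k$ works. This contradicts Lemma 1.2. ∎

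## 4 Final Remarks

By Corollary 3.1, hyperbolic convexity of an unknown quadratic function can be imposed exactly in a semidefinite program, for instance when fitting such a function to data. The level $r$ in Theorem 3.1 was obtained by contradiction. It can be computed in principle by quantifier elimination, but the proof gives no bound, so the result is not yet a practical algorithm.

We do not know whether $\mathcal C_n$ has a representation of size polynomial in $n$, or whether the caps in (5) can be removed. Theorem 3.3 leaves the dimensions $n=2,3,4$ undecided.

## References

1. Ahmadi, A.A., Parrilo, P.A.: A complete characterization of the gap between convexity and sos-convexity. SIAM J. Optim. 23 (2013)
2. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312
3. Bolton, R., Németh, S.Z.: Why study the spherical convexity of non-homogeneous quadratic functions, and what makes it surprising? arXiv:2406.04205
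4. Cheng, A., Dixit, V., Weber, M.: Disciplined geodesically convex programming. arXiv:2407.05261
5. Dette, H., Studden, W.J.: Matrix measures, moment spaces and Favard's theorem for the interval [0,1] and [0,∞). Linear Algebra Appl. 345 (2002)
6. Fawzi, H., Saunderson, J., Parrilo, P.A.: Equivariant semidefinite lifts and sum-of-squares hierarchies. SIAM J. Optim. 25 (2015)
7. Ferreira, O.P., Németh, S.Z., Zhu, J.: Convexity of sets and quadratic functions on the hyperbolic space. J. Optim. Theory Appl. (2022), doi:10.1007/s10957-022-02073-4
8. Ferreira, O.P., Németh, S.Z., Zhu, J.: Convexity of non-homogeneous quadratic functions on the hyperbolic space. J. Optim. Theory Appl. 199, 1085–1105 (2023)
9. Gouveia, J., Netzer, T.: Positive polynomials and projections of spectrahedra. SIAM J. Optim. 21 (2011)
10. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. 14 (2005)
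11. Helton, J.W., Nie, J.: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. 20 (2009)
12. Kovač-Striko, J., Veselić, K.: Trace minimization and definiteness of symmetric pencils. Linear Algebra Appl. 216 (1995)
13. Netzer, T.: Clifford realizations of hyperbolic cubics. arXiv:2609.12957
14. Scheiderer, C.: Semidefinite representation for convex hulls of real algebraic curves. SIAM J. Appl. Algebra Geom. 2 (2018)
15. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2 (2018)
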